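\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lq}{\mathcal L_q}
\newcommand{\HH}{\mathcal H}
\newcommand{\pall}{p^{\forall}_{q,\tau}}
\newcommand{\frob}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\re}{Re}

\title{Reaching the Two Poles of Grokking on Latin Squares\\ by Elementary Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In grokking, a network generalises long after it has fitted its data, and
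minimum-norm interpolators serve as a model of where such training ends.
\citet{gu2026} proved that every such interpolator asymptotically learns
modular addition from a fixed fraction of the table, whereas no learner
succeeds on a uniformly random Latin square. We give a short, elementary proof
of both statements. For the first, we sample single entries of the output
matrix instead of whole hidden units. The sample is small enough to write down,
so Chebyshev's inequality and a count of lists replace covering theorems and
polynomial sign-pattern bounds. The argument treats all finite abelian groups
of order $q$ at once and gives held-out error $O(q^{-1/4}\log^{5/2}q)$. For the
second, repeated halving of a bipartite graph replaces the van der Waerden
permanent theorem, with no loss in the constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network trained on part of the table of $u+v \bmod q$ may fit that part early
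and predict the remainder only much later, a phenomenon known as
\emph{grokking} \citep{power2022}. \citet{gu2026} study the outcome of this
process through its \emph{endpoints}, the networks of least norm that fit the
observed cells with unit margin. Their main theorem identifies two poles. On
modular addition all endpoints generalise, and on a random Latin square no
method of prediction does. We ask: \emph{how little machinery does this theorem
need?}

Most of the work lies at the first pole, where we keep their outline. A
\emph{carrier}, a cheap network that computes the whole table, shows that all
endpoints are cheap. An \emph{atlas}, a small family of cell sets chosen before
the data, captures the errors of all cheap networks. A union bound then
finishes the proof.

The hard step is building the atlas, whose members must be described in
$o(q^2)$ bits. Gu et al.\ sample more than $q\log q$ hidden units. Each unit
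has $q$ output weights, so the sample is too long to record. They therefore
encode the output weights by integer codes taken from inside the proof of a
covering theorem \citep{zhang2002}, and handle the remaining real parameters
with two applications of a Warren-type sign-pattern bound \citep{warren1968}.

This obstacle disappears if one samples \emph{entries} of the output matrix,
since each sample then has only one output weight. The resulting estimate is
reliable for one label at a time, and $\log q$ independent repetitions take
care of all labels together. After rounding, everything fits in a list of about
$q^{7/4}$ numbers, and the atlas is indexed by these lists.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=0pt,topsep=2pt]
\item An atlas built from one singular value decomposition and Chebyshev's
inequality. It applies directly to the endpoint, without a nuclear-norm
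reduction or a subtraction of the carrier.
\item A single proof of the first pole for all finite abelian groups, with an
explicit error rate.
\item A proof of the second pole that does not use the van der Waerden theorem,
with the constant $14$ in place of $2e^2\approx14.78$.
\end{itemize}

\medskip
\noindent\textbf{Paper Organization.}
Section~\ref{sec:related} traces the ingredients to their sources, and
Section~\ref{sec:model} recalls the setting. Section~\ref{sec:poles} states the
theorem and derives it from three lemmas. Section~\ref{sec:conclusion} sums up.
Appendix~\ref{app:proofs} proves the lemmas and lists the textbook facts they
use.

\section{Related Work}\label{sec:related}

The model and the theorem are due to \citet{gu2026}, whose proof is the only
earlier one we know. Besides its outline, we borrow its split of the hidden
layer into a core of rank about $\sqrt q$ and a tail, sampled at different
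rates. Guarantees for other architectures on modular addition appear in
\citet{mohamadi2024} and \citet{huang2025}.
\emph{Compression} arguments go back to Occam's razor \citep{blumer1987} and
were developed for networks by \citet{arora2018}; \citet{suzuki2020} and
\citet{ledent2025} exploit approximate low rank. Our sampling step is a variant
of the random sketch of \citet{daniely2019}, which is a form of Maurey's method
\citep{pisier1981}. They draw matrix entries with probability governed by their
squares and control many outputs by a median of logarithmically many copies.
The simplification here comes from applying that sketch to the core--tail
split, which yields a two-level estimator of the kind used in multilevel Monte
Carlo \citep{giles2008}.
\emph{Fourier constructions} with random phases were given by
\citet{gromov2023}, and \citet{wang2026} analyse a ReLU version using
Hoeffding's inequality. Our carrier is the network of \citet{swaroop2026}, with
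square-wave inputs and cosine outputs; we only extend it to abelian groups and
bound its width and cost.
\emph{Edge-colourings} of regular bipartite graphs were counted by
\citet{schrijver1982}, with the optimal base for degrees $2^a3^b$. Our halving
step is his lower bound on Eulerian orientations \citep{schrijver1983}, which
we reprove. We add an induction showing that the loss at odd degrees is
affordable.

\section{Tasks and Their Endpoints}\label{sec:model}

The definitions in this section are those of \citet{gu2026}. Logarithms are
natural, and $|z|$ is the Euclidean norm of a vector $z$.

\subsection{Tables, masks, and margins}

For $q\ge2$ put $[q]=\{0,\dots,q-1\}$ and $N=q^2$. A \emph{task} is a map
$C:[q]^2\to[q]$ from cells to labels. The set $\Lq$ of Latin squares consists
of the tasks whose rows and columns are all permutations. It contains the table
$C_G(u,v)=u+v$ of each abelian group $G$ on $[q]$; modular addition is the case
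$G=\mathbb Z_q$.

Given $\alpha\in(0,1)$, the \emph{mask} $\Omega$ is a uniformly random set of
$n=\lfloor\alpha N\rfloor$ cells, whose labels are observed. Its complement $T$
is held out. The \emph{gaps} of a score table $F:[q]^2\to\R^q$ at a cell $x$
are the numbers $F_{C(x)}(x)-F_a(x)$, one for each \emph{rival} $a\ne C(x)$.
The least gap is the \emph{margin}. A cell of margin at most $0$ is an
\emph{error}, so ties are errors. The \emph{accuracy} of $F$ is the fraction of
cells in $T$ that are not errors.

\subsection{Endpoints and phases}

A network $\theta$ has an embedding $\Phi\in\R^{(2q+1)\times2q}$, which holds
the two embedding tables side by side, a hidden layer $W\in\R^{N\times(2q+1)}$,
and a head $A\in\R^{q\times N}$. With $\xi_{(u,v)}=e_u+e_{q+v}\in\R^{2q}$, its
scores, norm and \emph{cost} are
\begin{gather*}
F_\theta(x)=A\relu(W\Phi\xi_x),\\
\lVert\theta\rVert^2=\frob A^2+\frob W^2+\frob\Phi^2,\qquad
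J(\theta)=\frob A\frob W\frob\Phi .
\end{gather*}
A network is \emph{feasible} if its margin is at least $1$ throughout $\Omega$.
An \emph{endpoint} is a feasible network of least norm, and $A_q^-(C,\Omega)$
is the lowest accuracy of an endpoint.

For a threshold $\tau\in(0,1)$, the instance $(C,\Omega)$ is \emph{all-good},
\emph{mixed} or \emph{no-good} according as all, some but not all, or none of
its endpoints have accuracy at least $\tau$. The probabilities of these three
events over $\Omega$ form the \emph{profile} $\Pi_{q,\tau}(C)$, with first
coordinate $\pall(C)=\Prob[A_q^-(C,\Omega)\ge\tau]$.

\begin{proposition}[Basic facts]\label{prop:basic}
\textup{(a)} Endpoints exist.
\textup{(b)} If $\theta$ is an endpoint and $\theta'$ is feasible, then
$J(\theta)\le J(\theta')$.
\textup{(c)} The profile depends only on the orbit $[C]$ of $C$ under
transposition and permutations of rows, columns and labels.
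\end{proposition}

These routine facts are checked in Appendix~\ref{app:basic}.

\section{The Two Poles}\label{sec:poles}

\textbf{Informal Results.}
The errors of a cheap network lie in a set with a short description. If the
network is feasible, this set can be chosen to avoid the random mask, and so it
must be small. In the other direction, a table whose rows are independent
random permutations is so hard to guess that it stays hard after conditioning
on being Latin.

\subsection{The main theorem}

A \emph{learner} $\mathsf A$ is any map from sets of labelled cells to score
tables. Let $P^{\mathsf A}_{q,\tau}$ be the probability that its output on the
observed cells has accuracy at least $\tau$, when $C$ is uniform on $\Lq$ and
independent of $\Omega$. A bound for all such maps extends to randomised
learners by averaging. The following statement contains the main theorem of
\citet{gu2026} and its corollary for abelian groups.

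\begin{theorem}[Two poles]\label{thm:main}
Fix $\alpha,\tau\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item Let $G_q$ be abelian groups of order $q\to\infty$, for instance
$G_q=\mathbb Z_q$. With probability $1-o(1)$ over the mask,
\[
A_q^-(C_{G_q},\Omega)\ \ge\ 1-O_\alpha\bigl(q^{-1/4}\log^{5/2}q\bigr).
\]
In particular $A_q^-(C_{G_q},\Omega)\to1$ in probability,
$\pall(C_{G_q})\to1$, and $\Pi_{q,\tau}([C_{G_q}])\to(1,0,0)$.
\item For every $q\ge2$ and every learner $\mathsf A$,
\[
P^{\mathsf A}_{q,\tau}\ \le\ 14^N q^{-\tau(1-\alpha)N}
\ \le\ (2e^2)^Nq^{-\tau(1-\alpha)N},
\]
which tends to $0$ as $q\to\infty$. For $C$ uniform on $\Lq$, it follows that
$\E\,\pall(C)\to0$ and that $\Prob[\pall(C)\ge\varepsilon]\to0$ for each
$\varepsilon>0$.
\end{enumerate}
\end{theorem}

\subsubsection{Abelian groups: a carrier and an atlas}

In the next two lemmas, $c_0,c_1\ge1$ and $q_0$ are absolute constants, and
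$q\ge q_0$.

\begin{lemma}[Carrier]\label{lem:carrier}
For every abelian group $G$ of order $q$, some network of cost at most
$c_0q\sqrt{\log q}$ has margin at least $1$ at every cell of $C_G$.
\end{lemma}

A ReLU unit can compute the product of a row bit and a column bit. For bits
derived from a random character, the expected output of one unit is a constant
multiple of $\one\{u+v=a\}$, and an average of $O(\log q)$ units is close
enough (Appendix~\ref{app:carrier}).

\begin{lemma}[Atlas]\label{lem:atlas}
For every task $C$ and every $B\in[q,q^2]$ there is a family $\HH$ of sets of
cells, with
\[
\log|\HH|\le c_1Bq^{3/4}\log^2q,
\]
such that for each network of cost at most $B$, some $H\in\HH$ contains all of
its errors and none of its cells of margin at least $1$.
\end{lemma}

The hidden activations are the sum of a core, whose units take about $\sqrt q$
numbers each to describe, and a tail, whose units take about $q$ numbers each.
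The variance bound for the tail is smaller by a factor $\sqrt q$, so the tail
needs correspondingly fewer samples. We flag the cells that look wrong in every
one of $\log q$ sampled estimates, and list the few mistaken flags explicitly
(Appendix~\ref{app:atlas}).

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
The carrier is feasible for every mask, so by Proposition~\ref{prop:basic}(b)
all endpoints cost at most $B=c_0q\sqrt{\log q}$. For large $q$,
Lemma~\ref{lem:atlas} gives a family $\HH$, independent of the mask, with
$\log|\HH|\le K:=c_0c_1q^{7/4}\log^{5/2}q$.

A fixed set $H$ misses $\Omega$ with probability at most
$(1-|H|/N)^n\le e^{-n|H|/N}$. Hence, except with probability
$e^Ke^{-2K}=e^{-K}$, every member of $\HH$ that misses $\Omega$ has at most
$2KN/n$ cells. Each endpoint has margin at least $1$ on $\Omega$, so its errors
lie in such a member. Therefore
\begin{equation}\label{eq:rate}
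1-A_q^-(C_{G_q},\Omega)\le\frac{2KN}{n(N-n)}
=O_\alpha\bigl(q^{-1/4}\log^{5/2}q\bigr).
\end{equation}
The three limits follow from the definitions.
\end{proof}

\subsubsection{Uniform Latin squares: guessing and halving}

\begin{lemma}[Independent rows]\label{lem:rows}
Let $q\ge2$, and let the rows of $C$ be independent uniform permutations of
$[q]$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em,itemsep=0pt]
\item For any fixed mask, any learner has accuracy at least $\tau$ with
probability at most $e^Nq^{-\tau|T|}$.
\item $\Prob[C\in\Lq]\ge(e/14)^N$.
\end{enumerate}
\end{lemma}

Part~(a) is the familiar moment calculation for fixed points of a random
permutation. Part~(b) builds many Latin squares by splitting $K_{q,q}$ into two
regular halves and recursing (Appendix~\ref{app:rows}).

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Conditioned on being Latin, the table in Lemma~\ref{lem:rows} is uniform on
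$\Lq$. Divide (a) by (b), use $|T|\ge(1-\alpha)N$, and average over masks to
obtain the bound. Now consider a learner that outputs the scores of some
endpoint; this is possible because endpoints exist and depend only on the
observations. It succeeds on every all-good instance, so
$\E\,\pall(C)\le P^{\mathsf A}_{q,\tau}\to0$. Markov's inequality gives the
last claim.
\end{proof}

\begin{remark}[Small observation fractions]\label{rem:alpha}
Since $K$ does not depend on $\alpha$, the inequality in \eqref{eq:rate} gives
$A_q^-\to1$ in probability whenever
$q^{-1/4}\log^{5/2}q\ll\alpha_q\le\frac12$. \citet{gu2026} obtain some
vanishing sequence $\alpha_q$ without a rate. They suggest that
$\alpha_q\gg q^{-1/2}\log^3q$ may suffice, which our argument does not reach.
\end{remark}

\begin{remark}[Other tasks]
The proof of~(i) gives $A_q^-\to1$ in probability for any sequence of tasks
with unit-margin carriers of cost $o(q^{5/4}/\log^2q)$. The general criterion
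of \citet{gu2026} allows the slightly larger budget
$o(q^{5/4}/\sqrt{\log q})$, but charges the cost multiplied by the carrier's
largest gap. The difference plays no role in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both poles follow from elementary counting. Sampling the head entry by entry
gives a short description of a set containing an endpoint's errors, and halving
supplies enough Latin squares to defeat any learner. The questions that
\citet{gu2026} raise about mixed instances and the necessity of carriers are
not addressed here.

\subsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The basic facts}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) Let $\Phi$ be the identity with a zero row appended. Index the hidden units
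by cells, and give unit $x$ the input weights $(\xi_x-\frac12\one,\,0)$ and the
output weights $e_{C(x)}$. At a cell $x'$ its activation is
$\relu(\langle\xi_x,\xi_{x'}\rangle-1)=\one\{x=x'\}$, so the network is
feasible. The feasible set is closed, and hence has a point of least norm.

(b) Multiplying the three matrices of $\theta'$ by positive scalars with
product $1$ changes neither scores nor cost. We may thus assume that their
norms are equal (if one of them is zero, set all three to zero). By the AM--GM
inequality,
$3J(\theta)^{2/3}\le\lVert\theta\rVert^2\le\lVert\theta'\rVert^2=3J(\theta')^{2/3}$.

(c) Each operation is matched by a permutation of the columns of $\Phi$ or of
the rows of $A$. This preserves norms and the margins at corresponding cells,
and the law of $\Omega$ is invariant under permutations of the cells.
\end{proof}

\subsection{The carrier}\label{app:carrier}

\begin{proof}[Proof of Lemma~\ref{lem:carrier}]
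Draw a character $\chi$ of $G$ and two points $s,t$ of the complex unit circle,
uniformly and independently. Set
\[
f(u)=\one\{\re(\bar s\chi(u))>0\},\qquad
g(v)=\one\{\re(\bar t\chi(v))>0\},\qquad
w(a)=\re\bigl(st\,\overline{\chi(a)}\bigr).
\]
Integrating over the half circle centred at $\chi(u)$ gives
$\E[sf(u)\mid\chi]=\chi(u)/\pi$, and likewise $\E[tg(v)\mid\chi]=\chi(v)/\pi$.
By character orthogonality,
\[
\E[f(u)g(v)w(a)]=\pi^{-2}\re\E\,\chi(u+v-a)=\pi^{-2}\,\one\{u+v=a\}.
\]
Take $L=\lceil3200\log(3q^3)\rceil$ independent copies $(f_i,g_i,w_i)$. Since
$2q^3e^{-L/3200}<1$, Hoeffding's inequality gives an outcome in which all $q^3$
averages $\frac1L\sum_if_i(u)g_i(v)w_i(a)$ are within $1/40$ of their means. As
$\pi^{-2}>1/10$, the scores
\[
F_a(u,v)=\frac{20}L\sum_{i=1}^Lw_i(a)f_i(u)g_i(v)
=\frac{20}L\sum_{i=1}^Lw_i(a)\relu\bigl(f_i(u)-\tfrac12+g_i(v)-\tfrac12\bigr)
\]
have margin at least $1$ everywhere. To realise them, let row $i$ of $\Phi$ be
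$(f_i-\frac12,\,g_i-\frac12)$, let $W=I_L$, and let $A_{ai}=20w_i(a)/L$. Pad
with zeros, using $L\le2q+1$ for large $q$. The cost is at most
$20\sqrt{q/L}\cdot\sqrt L\cdot\sqrt{qL/2}=O(q\sqrt{\log q})$.
\end{proof}

\subsection{The atlas}\label{app:atlas}

\begin{proof}[Proof of Lemma~\ref{lem:atlas}]
Put $D=Bq^{3/4}$, $m=\lceil\sqrt q\,\rceil$, $k=\lceil D/q\rceil$ and
$r=\lceil\log q\rceil$. Given a network of cost at most $B$, we construct a
suitable set $H$ and then count the sets that can arise.

\medskip\noindent\textbf{Step 1: split and round.}
By homogeneity the scores can be written $BA\relu(W\Phi\xi_x)$ with
$\frob A,\frob W,\frob\Phi\le1$. Let the columns of $Q$ be the top $m$ left
singular vectors of $\Phi$; the remaining singular values are at most
$m^{-1/2}$. With $U=WQ$, $V=Q^\top\Phi$ and $R=W(I-QQ^\top)\Phi$, we have
$W\Phi=UV+R$ and
\[
\frob A,\ \frob U,\ \frob V\le1,\qquad\frob R\le m^{-1/2}.
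\]
Round all entries of $A,U,V,R$ towards zero to multiples of $q^{-4}$, which
keeps these norm bounds. Each matrix has at most $2q^3$ entries, so it moves by
$O(q^{-5/2})$ in Frobenius norm. As $\relu$ is $1$-Lipschitz, each gap moves by
$O(Bq^{-5/2})$, which is at most $1/4$ for large $q$. From now on $A,U,V,R$
denote the rounded matrices. Their scores are $F=BA(h_0+h_1)$, with core and
tail
\[
h_0(x)=\relu(UV\xi_x),\qquad h_1(x)=\relu((UV+R)\xi_x)-h_0(x).
\]
Every matrix $M$ with $2q$ columns satisfies
$\sum_x|M\xi_x|^2\le2\sum_{u,v}(|Me_u|^2+|Me_{q+v}|^2)=2q\frob M^2$. Since
$|h_0(x)|\le|UV\xi_x|$ and $|h_1(x)|\le|R\xi_x|$,
\begin{equation}\label{eq:energy}
\sum_x|h_0(x)|^2\le2q,\qquad\sum_x|h_1(x)|^2\le2q/m .
\end{equation}

\noindent\textbf{Step 2: sample the head.}
Let $S$ be the random matrix equal to $e_ae_i^\top/A_{ai}$ with probability
$A_{ai}^2$, for each nonzero entry of $A$, and equal to $0$ with the remaining
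probability. Then $\E S=A$, and
$\E\bigl((Sz)_y-(Sz)_a\bigr)^2\le2|z|^2$ for every vector $z$ and all labels
$y\ne a$. Let $S_0$ be the average of $mk$ copies of $S$ and $S_1$ the average
of $k$ copies, all independent, and set
\[
\widehat F(x)=B\bigl(S_0h_0(x)+S_1h_1(x)\bigr).
\]
Each gap of $\widehat F$ at $x$ has the corresponding gap of $F$ as its mean,
and variance at most
\[
\lambda(x):=2B^2\Bigl(\frac{|h_0(x)|^2}{mk}+\frac{|h_1(x)|^2}{k}\Bigr).
\]
By Chebyshev's inequality, it deviates from its mean by $1/4$ or more with
probability at most $16\lambda(x)$. By \eqref{eq:energy},
$\sum_x\lambda(x)\le8qB^2/(mk)\le8D$.

Draw $r$ independent copies of $\widehat F$, and \emph{flag} a cell if there is
a rival whose gap is at most $1/2$ in all $r$ copies. Two kinds of mistake can
occur.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item An error $x$ of the original network is not flagged. Some rival at $x$
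has mean gap at most $1/4$, so this has probability at most $16r\lambda(x)$.
\item A cell $x$ of original margin at least $1$ is flagged. Every rival at $x$
has mean gap at least $3/4$, so this has probability $p\le q(16\lambda(x))^r$.
As $q^{1/r}\le e\le r$, we again get $p\le p^{1/r}\le16r\lambda(x)$.
\end{itemize}
Some outcome therefore makes at most $128rD$ mistakes. Fix one, reverse the
flags at the mistaken cells, and let $H$ be the resulting set of flagged cells.
It contains every error and no cell of margin at least $1$.

\medskip\noindent\textbf{Step 3: count.}
A sample $(a,i)$ enters $S_0h_0$ only through the label $a$, the entry
$A_{ai}$, row $i$ of $U$, and the shared matrix $V$. A sample in $S_1h_1$ needs
row $i$ of $R$ as well. Thus, given $C$ and $B$, the set $H$ is determined by
listing $V$, these data for each sample, and the mistaken cells. With blanks
for zero samples and unused places, the list has a fixed format and
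\[
2qm+r\bigl[mk(m+2)+k(m+2+2q)\bigr]+\lfloor128rD\rfloor=O(rD)
\]
places. Each place holds a label, a cell, a multiple of $q^{-4}$ in $[-1,1]$,
or a blank, which makes $O(q^4)$ choices. The family $\HH$ of all sets that
arise therefore has $\log|\HH|=O(rD\log q)=O(Bq^{3/4}\log^2q)$.
\end{proof}

\subsection{Tables with independent rows}\label{app:rows}

\begin{proof}[Proof of Lemma~\ref{lem:rows}\textup{(a)}]
Condition on the observed labels. This fixes the learner's scores; choose a
top-scoring label in each held-out cell as its guess. The rows remain
independent, and a row with $b$ held-out cells receives its $b$ missing labels
in uniformly random order. Any $j$ given guesses in that row are all right with
probability at most $(b-j)!/b!$. The number $Y$ of right guesses in the row
therefore satisfies $\E\binom Yj\le1/j!$, and
\[
\E\,q^Y=\sum_{j\ge0}(q-1)^j\,\E\binom Yj\le e^{q}.
\]
Accuracy at least $\tau$ requires at least $\tau|T|$ right guesses in total.
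Multiply over the $q$ rows and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rows}\textup{(b)}]
For $1\le d\le q$, let $\gamma(d)^q$ be the least number of proper
$d$-edge-colourings of a $d$-regular spanning subgraph of $K_{q,q}$. Then
$\gamma(1)=1$ and $\gamma(q)^q=|\Lq|$. The function $\gamma$ is non-decreasing,
because we can give the last colour to a perfect matching and then colour the
rest.

\medskip\noindent\textbf{Halving.}
In a $2k$-regular spanning subgraph, pair up the edges at each vertex. This can
be done in $\bigl((2k)!/(2^kk!)\bigr)^{2q}$ ways. Each edge now has one partner
at its left end and one at its right end, so following partners arranges the
edges in cycles of even length. Paint each cycle alternately red and blue. This
splits the graph into two $k$-regular graphs. A given split arises from at most
$(k!)^{2q}$ pairings, since red must be paired with blue at each vertex. There
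are thus at least $\bigl(2^{-k}\binom{2k}k\bigr)^{2q}$ splits. Using the first
$k$ colours on the red graph and the last $k$ on the blue graph gives
\begin{equation}\label{eq:halve}
\gamma(2k)\ \ge\ 4^{-k}\binom{2k}k^2\gamma(k)^2\ \ge\ \frac{4^k}{4k}\,\gamma(k)^2 .
\end{equation}

\noindent\textbf{Induction.}
Let $\psi(j)=32j\,(j/14)^j$. Then $\psi(3)=2592/2744<1$ and
$\psi(4)=32768/38416<1$, while $\psi(j+1)/\psi(j)\ge e(j+1)/14>1$ for $j\ge5$.
We claim that $\gamma(j-1)\ge\psi(j)$ for $3\le j\le q+1$. The cases $j=3,4$
hold because $\gamma\ge1$. For $j\ge5$ put $\ell=\lceil j/2\rceil$, so that
$3\le\ell<j$. By \eqref{eq:halve} and induction,
\[
\gamma(j-1)\ge\gamma(2\ell-2)\ge\frac{4^{\ell-1}}{4\ell}\,\psi(\ell)^2
=\psi(2\ell)\ge\psi(j).
\]
Finally, $\log q!\le\int_1^{q+1}\log x\,dx$ gives $q!\,e^q\le(q+1)^{q+1}$, so
$\gamma(q)\ge\psi(q+1)\ge q!\,(e/14)^q$. Hence
$\Prob[C\in\Lq]=(\gamma(q)/q!)^q\ge(e/14)^N$.
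\end{proof}

\subsection{External results used}

Besides the singular value decomposition and the inequalities of Markov and
Chebyshev, the proofs use four textbook facts.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item The average of $L$ independent variables in $[-1,1]$ deviates from its
mean by at least $\delta$ with probability at most $2e^{-L\delta^2/2}$
\citep{hoeffding1963}.
\item A uniformly random character $\chi$ of a finite abelian group satisfies
$\E\,\chi(g)=\one\{g=0\}$.
\item A regular bipartite graph of positive degree has a perfect matching
\citep{konig1916}.
\item $\binom{2k}k\ge4^k/(2\sqrt k)$ for every $k\ge1$.
\end{enumerate}

\end{document}
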